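\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\qv}{\langle B\rangle}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\bar{\sigma}}

\title{\bf A short proof of the consistency of least squares estimation
for equations driven by $G$-Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fei and Fei on the quasi-sure
consistency of the least squares estimator (LSE) of the drift parameter of a
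discretely observed $G$-SDE. The proof uses the minimizing property of the
estimator and It\^o's formula for a Gaussian function. It needs neither
ergodicity nor the original hypothesis on the noise term. The original
argument treats the discretization of the quadratic variation term as exact.
We keep track of this error, and show by an example that the statement is
false if arbitrary point values of the volatility are used in that term.

\medskip\noindent
{\small\bf Key words:} $G$-SDE; sublinear expectation; least squares
estimator; barrier function; strong consistency.

\medskip\noindent
{\small\bf MR Subject Classification:} 60H10, 62M05.
\end{abstract}

\section{Introduction}

A diffusion is usually recorded at finitely many times, and a natural way to
estimate its drift is to fit the Euler scheme to the data by least squares.
For stationary ergodic diffusions under a single probability measure, strong
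consistency was studied by Prakasa Rao and Rubin \cite{PR} and by Kasonga
\cite{Ka}. For a drift that is linear in the parameter, Mishura \cite{Mi}
showed that the maximum likelihood estimator is strongly consistent without
ergodicity.

When the volatility is known only to lie in an interval, the single measure
is replaced by a family of priors, and the noise becomes the $G$-Brownian
motion of Peng \cite{Pe}. Long-time behaviour is then more delicate. Time
averages need not converge, and Hu et al.\ \cite{HLWZ} found that invariant
and ergodic expectations can differ.

Fei and Fei \cite[Theorem 3.2]{FF} extended the consistency theorem to this
setting, and we know of no other proof of their result. They enclose the
limit points of the whole contrast function between two envelopes, uniformly
in the parameter. This takes two uniform discretization estimates, a uniform
ergodic theorem obtained by the Arzel\`a--Ascoli argument, and a criterion
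from \cite{Ka}. The noise term is assumed to vanish in the limit, and a
sufficient condition for this is derived from a Hilbert space expansion and
an exponential martingale inequality.

In this paper we do not study the limit of the contrast. The minimizing
property shows directly that the fitted drift is close to the true drift in
mean square along the path. It\^o's formula shows that a wrong drift cannot
be that close. The error terms are all handled by the
Burkholder--Davis--Gundy inequality. The result needs fewer hypotheses than
the original: ergodicity and the noise condition are dropped, and
stationarity is replaced by a moment bound of some order $p>4$.

One point of the original statement needs correction. Its contrast represents
the increment of $\qv$ by $\sigma^2_{t_{i-1}}(t_i-t_{i-1})$, and its proof
takes the resulting error to be zero. With the exact increment, or with no
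$d\qv$ term in the equation, the theorem is true, and this is
Theorem~\ref{Th}(a). With literal point values of an arbitrary volatility it
is false, as Section~5 shows. Theorem~\ref{Th}(b) proves it for point values
when the omitted error is negligible.

The tools are classical. The first step is the ``basic inequality'' of least
squares theory \cite{vdG}. The supremum over the parameter is bounded by the
usual one-dimensional Sobolev argument. The Gaussian function is Hopf's
barrier from the maximum principle \cite[Lemma 3.4]{GT}. Here it bounds an
occupation time from below; see Krylov \cite{Kr} for much deeper estimates of
that kind.

Section 2 fixes the setting. Section 3 states and proves the theorem, using
two lemmas that are proved in Section 4. Section 5 contains the example,
which is not needed for the proof, and Section 6 concludes.

\section{Preliminaries on sublinear expectation}

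Let $B$ be a one-dimensional $G$-Brownian motion with variance interval
$[\us^2,\os^2]$, where $0<\us\le\os<\infty$. As in \cite{FF}, we use the
representation $\hE=\sup_{P\in\cP}E_P$; see \cite{DHP,STZ}. Under each prior
$P\in\cP$, the process $B$ is a continuous $(\cF_t)$-martingale with
\[
d\qv_t=\sigma_t^2\,dt,\qquad \us\le\sigma_t\le\os,
\]
where $\sigma$ is progressively measurable, and $G$-stochastic integrals
agree with It\^o integrals. An event holds quasi surely (q.s.) if its
complement $A$ satisfies $\sup_{P\in\cP}P(A)=0$. It is therefore enough to
prove an almost sure statement under each fixed $P$.

Write $\|\cdot\|_p$ for the norm of $L^p(P)$. For $p\ge2$ and a progressively
measurable process $H$, the classical Burkholder--Davis--Gundy inequality
\cite[Chapter IV]{RY} and Jensen's inequality give
\begin{equation}\label{BDG}
\Big\|\int_s^tH_u\,dB_u\Big\|_p\le C_p\,\os\,(t-s)^{1/2}\sup_u\|H_u\|_p .
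\end{equation}
The letter $C$ denotes constants that do not depend on $n$.

\section{Consistency of the least squares estimator}

Let $X$ be a continuous adapted solution of
\begin{equation}\label{SDE}
dX_t=a(\theta^0,X_t)\,dt+b(X_t)\,d\qv_t+dB_t,\qquad t\ge0,
\end{equation}
and put $\phi(\theta,x)=a(\theta,x)-a(\theta^0,x)$.

\begin{assumption}\label{As}\leavevmode
\begin{itemize}
\item[(H1)] The set $\Theta\subset\R$ is compact and contains $\theta^0$.
\item[(H2)] There are a constant $K$ and a continuous function $D\ge0$ such
that, for all $\theta,\psi\in\Theta$ and $x,y\in\R$,
\begin{gather*}
|a(\theta,x)-a(\theta,y)|+|b(x)-b(y)|\le K|x-y|,\\
|a(\theta,x)-a(\psi,x)|\le D(x)|\theta-\psi|.
\end{gather*}
\item[(H3)] $\sup_{t\ge0}\hE[\,|X_t|^p+D(X_t)^p\,]<\infty$ for some $p>4$.
\item[(H4)] If $\theta\ne\theta^0$, then $\phi(\theta,\cdot)$ is not
identically zero.
\end{itemize}
\end{assumption}

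By (H1) and (H2), $\phi$ is jointly continuous and
$|a(\theta,x)|+|b(x)|\le C(1+|x|)$.

These conditions follow from \cite[Assumption 3.1]{FF}. That assumption
contains (H1) and (H2). It requires $\hE[\phi(\theta,X_0)^2]>0$ for
$\theta\ne\theta^0$, which implies (H4). It also requires that $X$ be
stationary under $\hE$ and that $\hE[g(X_0)]<\infty$, where
$g(x)=|x|^p+D(x)^p$ and $p>8$. Taking bounded Lipschitz functions
$0\le g_m\uparrow g$, we obtain (H3) from
\[
E_P[g(X_t)]=\lim_mE_P[g_m(X_t)]\le\sup_m\hE[g_m(X_0)]\le\hE[g(X_0)].
\]

The sampling scheme is that of \cite{FF}. Fix $\Delta>0$ and let
\[
T=\Delta n^{1/2},\qquad h=T/n=\Delta n^{-1/2},\qquad t_i=ih,\qquad
w_i=\sigma_{t_{i-1}}^{-2}.
\]
Write $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$. The LSE $\hat\theta_n$ is any
measurable minimizer over $\Theta$ of
\begin{equation}\label{LS}
S_n(\theta)=\sum_{i=1}^n\frac{w_i}{h}
\big|\Delta_iX-a(\theta,X_{t_{i-1}})h-b(X_{t_{i-1}})q_i\big|^2,
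\end{equation}
where $q_i$ stands for the increment of $\qv$. Define
\begin{align*}
N_n&=\sup_{\theta\in\Theta}\Big|\frac1T\sum_{i=1}^n
 w_i\phi(\theta,X_{t_{i-1}})\Delta_iB\Big|,\\
V_n&=\sup_{\theta\in\Theta}\Big|\frac1T\sum_{i=1}^n
 w_i\phi(\theta,X_{t_{i-1}})b(X_{t_{i-1}})(\Delta_i\qv-q_i)\Big|.
\end{align*}
The theorem in \cite{FF} assumes that $N_n\to0$ q.s. It writes
$q_i=\sigma^2_{t_{i-1}}h$, and the decomposition that opens its proof omits
the terms containing $b$, so that $V_n$ is treated as zero.

Finally, let $\bar X_s=X_{t_{i-1}}$ for $s\in[t_{i-1},t_i)$, and set
\[
R_n=\Big(\frac1T\int_0^T|X_s-\bar X_s|^2ds\Big)^{1/2},\qquad
A_n=\frac1T\int_0^TX_s^2\,ds .
\]

\begin{theorem}\label{Th}
Let Assumption \ref{As} hold.
\begin{itemize}
\item[\rm(a)] If $q_i=\Delta_i\qv$, or if $b=0$, then
$\hat\theta_n\to\theta^0$ q.s.
\item[\rm(b)] For any other choice of $q_i$, in particular
$q_i=\sigma^2_{t_{i-1}}h$, we have $\hat\theta_n\to\theta^0$ q.s.\ on the
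event that one of the following holds:
\begin{itemize}
\item[\rm(i)] $V_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$;
\item[\rm(ii)] $V_n\to0$ and $\sup_nA_n<\infty$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
In (a) we have $V_n=0$, so it suffices to prove (b) for arbitrary $q_i$. Let
$\cG$ be the countable family of functions $f(x)=e^{-\lambda(x-z)^2}$ with
$\lambda\in\{1,2,\dots\}$ and $z\in\mathbb Q$. For $f\in\cG$ and
$u\in[\us^2,\os^2]$ put
\[
L_uf=\big(a(\theta^0,\cdot)+ub\big)f'+\frac u2f'',\qquad
M_n(f)=\frac1T\int_0^Tf'(X_s)\,dB_s .
\]
Fix $P\in\cP$. Since $0<f\le1$, It\^o's formula gives
\begin{equation}\label{Ito}
\frac1T\int_0^TL_{\sigma_s^2}f(X_s)\,ds=\frac{f(X_T)-f(X_0)}T-M_n(f)
\le\frac1T+|M_n(f)|.
\end{equation}
Outside one $P$-null set, \eqref{SDE} holds, \eqref{Ito} holds for all $n$
and all $f\in\cG$, and the conclusions of Lemma~\ref{L1} hold. We fix such a
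path, on which (i) or (ii) also holds. The rest of the argument is
deterministic.

\medskip\noindent
\emph{Step 1: the fitted drift is close to the true drift.} By \eqref{SDE},
the $i$th residual in \eqref{LS} at $\theta^0$ equals
\[
v_i=\Delta_iB+b(X_{t_{i-1}})(\Delta_i\qv-q_i)+hr_i,
\]
where
\[
r_i=\frac1h\int_{t_{i-1}}^{t_i}\Big[a(\theta^0,X_s)-a(\theta^0,\bar X_s)
+\sigma_s^2\big(b(X_s)-b(\bar X_s)\big)\Big]ds .
\]
By (H2) and the Cauchy--Schwarz inequality, $n^{-1}\sum_ir_i^2\le CR_n^2$.
Put $\phi_i=\phi(\hat\theta_n,X_{t_{i-1}})$. The residual at $\hat\theta_n$
is $v_i-h\phi_i$, so
\[
0\ge\frac{S_n(\hat\theta_n)-S_n(\theta^0)}T
\ge\frac1n\sum_{i=1}^nw_i(\phi_i^2-2\phi_ir_i)-2N_n-2V_n .
\]
We have $\phi_i^2-2\phi_ir_i\ge\frac12\phi_i^2-2r_i^2$ and
$\os^{-2}\le w_i\le\us^{-2}$. Hence
$n^{-1}\sum_i\phi_i^2\le C(N_n+V_n+R_n^2)$. As $\phi(\theta,\cdot)$ is
$2K$-Lipschitz,
\begin{equation}\label{fit}
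\frac1T\int_0^T\phi(\hat\theta_n,X_s)^2ds
\le\frac2n\sum_{i=1}^n\phi_i^2+8K^2R_n^2\le C(N_n+V_n+R_n^2).
\end{equation}

\medskip\noindent
\emph{Step 2: a wrong drift cannot be so close.} Suppose that
$(\hat\theta_n)$ has a limit point $\theta^*\ne\theta^0$. Lemma~\ref{L2}
gives a function $f(x)=e^{-\lambda(x-z)^2}$ in $\cG$ such that
$f\le L_uf+C\phi(\theta,\cdot)^2$ for all $u\in[\us^2,\os^2]$ and all
$\theta$ near $\theta^*$. Average this inequality along the path, with
$u=\sigma_s^2$ and $\theta=\hat\theta_n$. Using Jensen's inequality on the
left, and \eqref{Ito} and \eqref{fit} on the right, we get, for infinitely
many $n$,
\begin{equation}\label{key}
e^{-2\lambda(A_n+z^2)}\le\frac1T\int_0^Tf(X_s)\,ds
\le\frac1T+|M_n(f)|+C(N_n+V_n+R_n^2).
\end{equation}
Now apply Lemma~\ref{L1}. In case (i), the left side is $n^{-o(1)}$ and the
right side is $O(n^{-c})$ for some $c>0$. In case (ii), the left side is
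bounded away from zero and the right side tends to zero. Both are impossible.
Thus $\theta^0$ is the only limit point of $(\hat\theta_n)$ in the compact
set $\Theta$. Since $P$ was arbitrary, the theorem follows.
\end{proof}

\begin{remark}
The bound $\sup_nA_n<\infty$ in (ii) is what ergodicity gives when it is
applied to $X^2$, as it is in \cite[proof of Lemma 4.3]{FF}. If
$q_i=\sigma^2_{t_{i-1}}h$ and $\kappa$ is the modulus of continuity of
$t\mapsto\sigma_t^2$ on $[0,\infty)$, then linear growth gives
\[
V_n\le C\kappa(h)(1+A_n+R_n^2).
\]
So (i) holds for a uniformly H\"older volatility, and (ii) holds for a
uniformly continuous volatility when $A_n$ is bounded.
\end{remark}

\begin{remark}
One may wish to use the exact increment in the weights too, taking
$w_i=h/\Delta_i\qv$. These weights still lie in $[\os^{-2},\us^{-2}]$, and the
$\cF_{t_{i-1}}$-measurability of $w_i$ is used only to bound $N_n$. Case (ii)
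therefore covers this estimator as well, with the same proof, if the
hypothesis $N_n\to0$ of \cite{FF} is retained.
\end{remark}

\section{Two lemmas}

Assumption \ref{As} is in force throughout this section. The first lemma
bounds the error terms.

\begin{lemma}\label{L1}
Let $P\in\cP$ and $0<\gamma<\frac14-\frac1p$. Then, $P$-almost surely,
\[
N_n+R_n+|M_n(f)|=O(n^{-\gamma})\ \text{ for all }f\in\cG,
\qquad A_n=o(\log n).
\]
\end{lemma}

\begin{proof}
Since $f'$ is bounded, \eqref{BDG} gives $\|M_n(f)\|_p\le CT^{-1/2}$.

By \eqref{SDE}, linear growth, (H3) and \eqref{BDG}, we have
$\|X_s-\bar X_s\|_p\le C(h+h^{1/2})\le Ch^{1/2}$. Jensen's inequality then
gives $\|R_n\|_p\le Ch^{1/2}$.

To bound $N_n$, let $J$ be the convex hull of $\Theta$. Extend $a(\cdot,x)$
to $\R$, linearly across the gaps of $\Theta$ and by constants outside $J$.
The extension is still $D(x)$-Lipschitz. Hence the Borel function
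\[
\dot a(\psi,x)=\limsup_{m\to\infty}m\big[a(\psi+1/m,x)-a(\psi,x)\big]
\]
satisfies $|\dot a(\psi,x)|\le D(x)$ and
$\phi(\theta,x)=\int_{\theta^0}^\theta\dot a(\psi,x)\,d\psi$. It follows that
\[
N_n\le\int_J\Big|\frac1T\sum_{i=1}^n
w_i\,\dot a(\psi,X_{t_{i-1}})\Delta_iB\Big|\,d\psi .
\]
The sum is the It\^o integral of an adapted step process which, by (H3), is
bounded in $L^p(P)$ uniformly in time, $\psi$ and $n$. Minkowski's inequality
and \eqref{BDG} give $\|N_n\|_p\le CT^{-1/2}$.

Thus $Z_n=N_n+R_n+|M_n(f)|$ satisfies $\|Z_n\|_p\le Cn^{-1/4}$. By the choice
of $\gamma$, we have $\sum_nE_P[(n^\gamma Z_n)^p]<\infty$, so
$n^\gamma Z_n\to0$ almost surely. As $\cG$ is countable, one null set serves
for all $f$.

Finally, $E_P[A_n^2]\le C$ by Jensen's inequality and (H3). Hence
$\sum_{j\ge1}E_P[(A_{4^j}/j)^2]<\infty$, and $A_{4^j}=o(j)$ almost surely.
For $4^{j-1}<n\le4^j$ we have $A_n\le2A_{4^j}$, so $A_n=o(\log n)$.
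\end{proof}

The second lemma is a calculus inequality.

\begin{lemma}\label{L2}
For each $\theta^*\in\Theta\setminus\{\theta^0\}$ there are a neighbourhood
$U$ of $\theta^*$ in $\Theta$, a function $f\in\cG$ and a constant $C$ such
that
\[
f(x)\le L_uf(x)+C\phi(\theta,x)^2
\qquad\text{for all }x\in\R,\ u\in[\us^2,\os^2],\ \theta\in U .
\]
\end{lemma}

\begin{proof}
By (H4) and the continuity of $\phi$, there are $z\in\mathbb Q$, $\delta>0$
and a neighbourhood $U$ such that $|\phi(\theta,x)|\ge\delta$ whenever
$\theta\in U$ and $|x-z|\le\delta$. Put $y=x-z$ and $f(x)=e^{-\lambda y^2}$.
Then
\[
L_uf(x)=\Big(2\lambda^2uy^2
-\lambda\big[u+2y\big(a(\theta^0,x)+ub(x)\big)\big]\Big)f(x).
\]
For $|y|\ge\delta$, linear growth bounds the square bracket by $C_0y^2$,
where $C_0$ does not depend on $\lambda$ or $u$. Choose the integer $\lambda$
so large that $(2\lambda^2\us^2-C_0\lambda)\delta^2\ge1$. Then $L_uf\ge f$
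for $|y|\ge\delta$. For $|y|\le\delta$, the function $f-L_uf$ is bounded
uniformly in $u$, while $\phi(\theta,x)^2\ge\delta^2$. So a large $C$ gives
the inequality there too.
\end{proof}

\section{An example}

We show that when $b\ne0$ and $q_i$ is literally $\sigma^2_{t_{i-1}}h$, the
hypotheses of \cite[Theorem 3.2]{FF} do not imply consistency. Take
\[
\us^2=1,\quad\os^2=2,\quad\Theta=[-2,2],\quad\theta^0=0,\quad
a(\theta,x)=\theta-x,\quad b=1 .
\]
Then $\phi(\theta,x)=\theta$, and \eqref{SDE} is the equation
$dX_t=-X_t\,dt+d\qv_t+dB_t$ of \cite[Example 3.16]{HLWZ}. The conditions of
\cite{FF} on the coefficients and on identifiability clearly hold.

To obtain a stationary solution we use two-sided time. Let $B$ be the
canonical process on the continuous paths $\R\to\R$ that vanish at $0$, and
let $\cF_t$ be generated by its increments up to time $t$. Let $\cP$ consist
of all laws under which, for every $r\in\R$, the process $(B_t-B_r)_{t\ge r}$
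is a martingale whose quadratic variation has a density in $[1,2]$. Then
$(B_t)_{t\ge0}$ is a $G$-Brownian motion under $\hE=\sup_{P\in\cP}E_P$; see
\cite[Section 3]{NvH}. Take
$\sigma_t^2=\limsup_m m(\qv_t-\qv_{t-1/m})$, and define the solution
\[
X_t=\int_{-\infty}^te^{s-t}\,(d\qv_s+dB_s)
=\int_{-\infty}^te^{s-t}\,(\sigma_s^2+B_t-B_s)\,ds .
\]
It has moments of all orders under $\hE$. It is stationary under $\hE$,
because $\cP$ is invariant under the shifts $B\mapsto B_{t+\cdot}-B_t$.

By the strong law for martingales, $B_t=o(|t|)$ q.s., and hence $X_t=o(t)$
q.s. The equation then gives
\[
\frac1t\int_0^tX_s\,ds=\frac{\qv_t}{t}+o(1)\qquad\text{q.s.\ as }t\to\infty .
\]
All limit points of this average lie in $[1,2]=[-\hE[-X_0],\hE[X_0]]$, which
is ergodicity in the sense of \cite[Definition 2.3]{FF}. Moreover, It\^o's
formula for $X^2$ gives
\[
\int_0^tX_s^2\,ds\le X_0^2+6t+2\int_0^tX_s\,dB_s .
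\]
By the same strong law the last integral is $o(t+\int_0^tX_s^2ds)$, so
$\sup_nA_n<\infty$ q.s. Lastly, $N_n\to0$ q.s.\ by Lemma~\ref{L1}. Thus every
hypothesis of \cite[Theorem 3.2]{FF} holds.

The estimator $\hat\theta_n$ is the point of $[-2,2]$ nearest to
\begin{equation}\label{ex}
\frac{\sum_iw_iv_i}{h\sum_iw_i}
=\frac{\sum_iw_i(\Delta_i\qv-q_i)}{h\sum_iw_i}+o(1)\qquad\text{q.s.},
\end{equation}
where the error is $O(N_n+R_n)$. The fraction on the right has absolute value
between $V_n/2$ and $V_n$. In this model, therefore, $V_n\to0$ is necessary
as well as sufficient for consistency.

Now consider the set of sampling times
\[
\Gamma=\{\,i\Delta n^{-1/2}:\ n\ge1,\ n^{3/4}\le i\le n\,\}.
\]
The points that come from a given $n$ are at least $\Delta n^{1/4}$, so
$\Gamma$ has finitely many points in each bounded interval. Hence there is a
continuous function $\rho:\R\to[1,2]$ with $\rho=2$ on $\Gamma$ and
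$\int_\R(\rho-1)\,dt<\infty$. Let $P\in\cP$ be the Gaussian law under which
$\sigma_t^2=\rho(t)$. For all but $O(n^{3/4})$ indices $i$ we have $w_i=1/2$
and $q_i=2h$, whereas
\[
\sum_{i=1}^n|\Delta_i\qv-h|\le\int_\R(\rho-1)\,dt .
\]
By \eqref{ex}, $\hat\theta_n\to-1\ne\theta^0$ almost surely under $P$. With
$q_i=\Delta_i\qv$, the estimator in the same model is consistent q.s.\ by
Theorem~\ref{Th}(a).

\section{Conclusion}

The consistency of the LSE under distribution uncertainty comes down to
inequality \eqref{key}. Its right side is small because the estimator
minimizes the contrast, and its left side cannot be as small because $X$ has
bounded moments. The two sides are linked by the nondegeneracy of the noise,
through Lemma~\ref{L2}. No time average has to converge, so the argument
applies to every prior, and no ergodic theory for sublinear expectations is
needed.

\end{document}
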